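\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\BC}{{\mathbb C}}
\newcommand{\BZ}{{\mathbb Z}}
\newcommand{\MR}{{\cal M}}
\newcommand{\LR}{{\cal L}}
\newcommand{\WR}{{\cal W}}
\newcommand{\AR}{{\cal A}}
\newcommand{\ER}{{\cal E}}
\newcommand{\FR}{{\cal F}}
\newcommand{\DR}{{\cal D}}
\newcommand{\pl}{\partial}
\newcommand{\iy}{\infty}
\newcommand{\al}{\alpha}
\newcommand{\lb}{\lambda}
\newcommand{\Lb}{\Lambda}
\newcommand{\kp}{\kappa}
\newcommand{\om}{\omega}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Tr}{\operatorname{Tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Elliptic Pfaff $\tau$-functions and a Calogero--Moser system
with quaternion momenta}
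\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zeros of elliptic KP $\tau$-functions move as Calogero--Moser
particles. We find the corresponding many-body system for the Pfaff
lattice: each particle has a scalar position and an imaginary
quaternion as its momentum. We consider Pfaff $\tau$-functions which
are elliptic in the first time, have a non-resonant twist, and have
$N$ simple zeros at the initial time. Up to trivial factors and the
choice of a spectral parameter, they correspond bijectively to the
points of a $4N$-dimensional phase space. The system has $2N$
independent integrals. On a generic level set, all its flows are
solved by the theta function of the $(2N-1)$-dimensional Prym variety
of an unramified double cover.
\end{abstract}

\tableofcontents

\setcounter{section}{-1}
\section{Introduction}

A {\em Pfaff $\tau$-function\/} is a sequence $(\tau_n(t))_{n\in\BZ}$,
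$t=(t_1,t_2,\dots)$, such that for all $n$, $m$, $t$,
$t'$,\footnote{$[z]:=(z,z^2/2,z^3/3,\dots)$, and $\Res_z$ is the
coefficient of $z^{-1}$. Our $\tau_n$ is the $\tilde\tau_{2n}$ of
\cite{ASvM}, and (\ref{bil}) is formula (3.1) there, in the numbering
of the arXiv version.}
\begin{multline}
\Res_z\Bigl(\tau_n(t-[z^{-1}])\tau_{m+1}(t'+[z^{-1}])
e^{\sum(t_k-t'_k)z^k}z^{2n-2m-2}\\
+\tau_{n+1}(t+[z^{-1}])\tau_m(t'-[z^{-1}])
e^{\sum(t'_k-t_k)z^k}z^{2m-2n-2}\Bigr)=0.
\label{bil}
\end{multline}
This is the Pfaff lattice, or DKP hierarchy \cite{JM,KvdL,ASvM}. Its
lowest members form the coupled KP system of Hirota and Ohta
\cite{HO}:
\begin{equation}
\begin{aligned}
(D_1^4+3D_2^2-4D_1D_3)\,\tau_0\cdot\tau_0&=24\,\tau_1\tau_{-1},\\
(D_1^3+2D_3\mp3D_1D_2)\,\tau_{\pm1}\cdot\tau_0&=0.
\end{aligned}
\label{cKP}
\end{equation}
Adler, Shiota and van Moerbeke \cite{ASvM} carried much of KP theory
over to (\ref{bil}): Fay identities, vertex operators, and
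quasiperiodic solutions, the latter coming from Prym varieties of
fixed point free involutions. Here we ask for the Pfaff counterpart of
another part of that theory: {\em how do the zeros of $\tau$ move?}

For KP, the answer is the Calogero--Moser system. Following Airault,
McKean and Moser \cite{AMM}, this was established by Krichever
\cite{Kr}, who used it to integrate the elliptic system in theta
functions. It was extended to all the flows by Shiota \cite{Sh} and
Wilson \cite{W} in the rational case, and by Prokofev and Zabrodin
\cite{PZ} in the elliptic case. Pole systems are also known for matrix
KP \cite{KBBT}, BKP \cite{RZ}, CKP \cite{KZ} and matrix CKP \cite{Z}.
We have found no such system in the literature for the Pfaff lattice.
The spin system of \cite{KBBT} does not apply directly, because its
wave matrix has residues of rank one, whereas here they have rank two.

Write $x=t_1$ and $\hat t=(t_2,t_3,\dots)$. The $\tau_n$ will be formal
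power series in $\hat t$, whose coefficients are entire in $x$. Fix a
lattice $\Lb\subset\BC$, with Weierstrass functions $\sigma$, $\zeta$,
$\wp$, and set $\eta(\om)=\zeta(x+\om)-\zeta(x)$. Call $\tau$
{\em elliptic with twist\/} $\chi$ if
\begin{equation}
\tau_n(x+\om,\hat t)=\chi(\om)^n\,
e^{c_0(\om)+\sum_{k\ge1}c_k(\om)t_k}\,\tau_n(x,\hat t),
\qquad\om\in\Lb,
\label{ell}
\end{equation}
with constants $c_k(\om)$. In other words, the periods act by trivial
symmetries of (\ref{bil}). We assume throughout that the character
$\chi$ is {\em non-resonant\/}:
$$
\chi(\om)=e^{a\om+\mu\eta(\om)},\qquad\mu\notin\Lb .
$$
Every additive function on $\Lb$ is a unique combination of $\om$ and
$\eta(\om)$, so
\begin{equation}
z\om-\sum_{k\ge1}c_k(\om)\frac{z^{-k}}{k}=\kp(z)\,\om+\lb(z)\,\eta(\om)
\label{mult}
\end{equation}
defines two formal series $\kp(z)=z+O(z^{-1})$ and $\lb(z)=O(z^{-1})$.
The first one records a choice of spectral parameter. We call $\tau$
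{\em normalized\/} if $\kp(z)=z$. When $\tau_0(x,0)$ has $N$ simple
zeros modulo $\Lb$, this says that
\begin{equation}
\tau_0=e^{cx+d(\hat t)}\prod_{i=1}^N\sigma(x-x_i(\hat t)),
\qquad c\text{ constant}.
\label{norm}
\end{equation}

View $2\times2$ matrices as complexified quaternions. The imaginary
ones are the traceless matrices, for instance $h=\diag(1,-1)$. To a
simple zero $x_i$ of $\tau_0$ we attach the imaginary {\em momentum}
\begin{equation}
p_i=\begin{pmatrix}\nu_i&A_i\\B_i&-\nu_i\end{pmatrix}
:=\frac{1}{\pl_x\tau_0}
\begin{pmatrix}-\frac12\pl_2\tau_0&\tau_1\\
\tau_{-1}&\frac12\pl_2\tau_0\end{pmatrix}\bigg|_{x=x_i},
\qquad\pl_k:=\frac{\pl}{\pl t_k}.
\label{mom}
\end{equation}
The phase space $\MR$, of dimension $4N$, consists of the collections
$m=(x_i,p_i)_{1\le i\le N}$, $N\ge1$, with the $x_i$ distinct modulo
$\Lb$. They are taken up to permutations and up to the moves
$(x_i,A_i,B_i)\mapsto(x_i+\om,\chi(\om)A_i,\chi(\om)^{-1}B_i)$.

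For a character $b(\om)=e^{\kp\om+\lb\eta(\om)}$ with $\lb\notin\Lb$,
the function
$$
\Phi_b(x)=e^{\kp x}\frac{\sigma(x+\lb)}{\sigma(x)\sigma(\lb)}
=\frac1x+Z(b)+O(x),\qquad Z(b)=\kp+\zeta(\lb),
$$
has multiplier $b$, i.e., $\Phi_b(x+\om)=b(\om)\Phi_b(x)$. A point of
$\MR$ defines the fields
\begin{equation}
u=-\sum_j\wp(x-x_j),\qquad
P=\sum_j\begin{pmatrix}\nu_j\zeta(x-x_j)&A_j\Phi_\chi(x-x_j)\\
B_j\Phi_{1/\chi}(x-x_j)&-\nu_j\zeta(x-x_j)\end{pmatrix}.
\label{fields}
\end{equation}
Let $u_{i,k}$ and $P_{i,k}$ be their coefficients of $(x-x_i)^k$.

\begin{theorem}\label{T1}
Let $\chi$ be non-resonant. Consider the elliptic Pfaff
$\tau$-functions with twist $\chi$ such that $\tau_0(x,0)$ has exactly
$N$ zeros modulo $\Lb$, all simple. Identify two of them if they differ
by the exponential of an affine function of $t$. Then
$$
\tau\longmapsto\bigl((x_i,p_i)|_{\hat t=0},\ \kp(z)\bigr)
$$
is a bijection onto $\MR\times(z+z^{-1}\BC[[z^{-1}]])$. For fixed
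$\kp(z)$, the times $t_2,t_3,\dots$ act by commuting holomorphic vector
fields on $\MR$. For normalized $\tau$, the first two are
\begin{equation}
\begin{aligned}
\pl_2x_i&=hp_i+p_ih,\\
\pl_2p_i&=-2u_{i,1}h-\bigl[(p_i^2+2u_{i,0})p_i+P_{i,1},h\bigr]
-\bigl[p_i,[P_{i,0},h]\bigr],
\end{aligned}
\label{eq2}
\end{equation}
\begin{equation}
\pl_3x_i=-3p_i^2-3u_{i,0},\qquad
\pl_3p_i=3u_{i,1}p_i+6P_{i,2}+3[p_i,P_{i,1}].
\label{eq3}
\end{equation}
\end{theorem}

Note that $hp_i+p_ih=2\nu_i$ and $p_i^2=\nu_i^2+A_iB_i$ are scalars. The
shape of the forces is easiest to see upon replacing $\wp$, $\zeta$,
$\Phi$ by $1/x^2$, $1/x$, $1/x$. With $x_{ij}=x_i-x_j$, one gets
\begin{align*}
\pl_2p_i&=-p_i^2[p_i,h]-\sum_{j\ne i}\left(\frac{4h}{x_{ij}^3}
-\frac{[2p_i+p_j,h]}{x_{ij}^2}+\frac{[p_i,[p_j,h]]}{x_{ij}}\right),\\
\pl_3p_i&=\sum_{j\ne i}\left(\frac{6(p_i+p_j)}{x_{ij}^3}
-\frac{3[p_i,p_j]}{x_{ij}^2}\right).
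\end{align*}
If the momenta are multiples of $h$, then (\ref{eq2}) is the
Calogero--Moser system $\pl_2^2x_i=4\sum_j\wp'(x_{ij})$. If they
vanish, then (\ref{eq3}) is the CKP system
$\pl_3x_i=3\sum_j\wp(x_{ij})$ of \cite{KZ}. Thus CKP, KP and the Pfaff
lattice have their momenta in the imaginary part of the real numbers,
the complex numbers and the quaternions, respectively.

To integrate the system, form the $N\times N$ quaternion matrix
\begin{equation}
\LR_{ii}(b)=p_i+\begin{pmatrix}Z(b)&0\\0&Z(b/\chi)\end{pmatrix},\quad
\LR_{ij}(b)=\begin{pmatrix}\Phi_b(x_{ij})&0\\
0&\Phi_{b/\chi}(x_{ij})\end{pmatrix}.
\label{lax}
\end{equation}
Let $R(b)$ be its determinant as a $2N\times2N$ matrix. The
{\em spectral curve\/} $\Gamma$ is the curve $R=0$, completed as in
section~3. It carries the involution $\iota\colon b\mapsto\chi/b$.

\begin{theorem}\label{T2}
Let $\chi$ be non-resonant, and take the normalized $\tau$-functions
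of theorem~\ref{T1}.

{\rm(i)} $R$ is conserved by all the flows. Its coefficients in the
expansion {\rm(\ref{expand})} are $2N$ independent integrals. For
generic values of the integrals, $\Gamma$ is smooth.

{\rm(ii)} If $\Gamma$ is smooth, it is connected of genus $4N-1$, the
involution $\iota$ has no fixed point, and
\begin{equation}
\tau_n(t)=e^{Q(n,t)+l(n,t)}\,
\vartheta\Bigl(e+nU_0+\sum_{k\ge1}t_kU_k\Bigr).
\label{theta}
\end{equation}
Here $\vartheta$ is the theta function of the $(2N-1)$-dimensional Prym
variety of $(\Gamma,\iota)$, and $l$ is affine. The vectors $U_k$ and
the quadratic form $Q$ depend only on the integrals.

{\rm(iii)} Take a non-empty level set of the integrals with $\Gamma$
smooth, modulo the action $(A_i,B_i)\mapsto(cA_i,c^{-1}B_i)$ of
$\BC^*$. Then $m\mapsto e$ maps it bijectively onto the set of points
of the Prym variety for which $x\mapsto\vartheta(e+xU_1)$ has only
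simple zeros.
\end{theorem}

In section~5, we show that (\ref{cKP}) alone already forces the
equations of motion, and we describe a real form whose flows are
complete and free of collisions. Resonant twists, and zeros which
remain multiple at all times, are not treated. Integrability is meant
in the sense of theorem~\ref{T2}; no Poisson structure on $\MR$ is
claimed.

Expanding a wave function in the $\Phi_b$ is Krichever's method
\cite{Kr}. The main additional work lies in showing that {\em every\/}
point of $\MR$ gives a solution of the {\em whole\/} hierarchy. For
this we construct a holomorphic form on the affine spectral curve
(lemma~\ref{form}), whose residues at infinity yield the bilinear
identity.

\section{The Pfaff lattice in quaternionic form}

This section recalls known facts. Quaternion conjugation is
$\bar q=\Tr q-q$. It extends to pseudodifferential operators in
$\pl=\pl/\pl x$ by $(q\,\pl^k)^\dagger=(-\pl)^k\bar q$. Define the wave
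matrix
$$
\Psi(t,z)=w(t,z)\,e^{\sum t_kz^kh^{k-1}},
$$
where
\begin{equation}
w=\frac1{\tau_0(t)}\begin{pmatrix}
\tau_0(t-[z^{-1}])&z^{-2}\tau_1(t+[-z^{-1}])\\
z^{-2}\tau_{-1}(t-[z^{-1}])&\tau_0(t+[-z^{-1}])\end{pmatrix}
=1+\sum_{k\ge1}w_kz^{-k},
\label{wave}
\end{equation}
and put $W=1+\sum w_k\pl^{-k}$. With $'=\pl/\pl x$, we have
\begin{equation}
w_1=-\frac{\tau_0'}{\tau_0},\quad w_2=\frac{\tau_0''}{2\tau_0}+P,\quad
P:=\frac1{\tau_0}\begin{pmatrix}-\frac12\pl_2\tau_0&\tau_1\\
\tau_{-1}&\frac12\pl_2\tau_0\end{pmatrix}.
\label{w12}
\end{equation}
Set also $u:=(\log\tau_0)''$. For normalized elliptic $\tau$ with
simple zeros, $u$ and $P$ agree with (\ref{fields}), except for an
$x$-independent multiple of $h$ in $P$. That term drops out of
(\ref{eq2}) and (\ref{eq3}).

Since $\Res_zf(-z)=-\Res_zf(z)$, the identities (\ref{bil}) with
$n,m\in\{0,-1\}$ are, up to sign, the four entries of
\begin{equation}
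\Res_z\Psi(t,z)\overline{\Psi}(t',-z)=0.
\label{bilq}
\end{equation}
In the usual way, this gives $WW^\dagger=1$ and
\begin{equation}
\pl_k\Psi=(Wh^{k-1}\pl^kW^{-1})_+\Psi,\qquad
\pl_kW=-(Wh^{k-1}\pl^kW^{-1})_-W;
\label{sato}
\end{equation}
compare Kakei \cite{Ka}. By (\ref{w12}), the first two equations read
\begin{equation}
\begin{aligned}
\pl_2\Psi&=\bigl(h(\pl^2+2u)+[P,h]\bigr)\Psi,\\
\pl_3\Psi&=\bigl(\pl^3+3u\pl+\tfrac32u'-3P'\bigr)\Psi .
\end{aligned}
\label{lin}
\end{equation}

Let $H=\BC((z^{-1}))^2$ and $H_-=z^{-1}\BC[[z^{-1}]]^2$, with the
symmetric form
$$
(f,g)=\Res_z\bigl(f_1(z)g_2(-z)+f_2(-z)g_1(z)\bigr).
$$
Fix $x_0\in\BC$. An operator $W=1+\sum w_k(x)\pl^{-k}$, with formal
coefficients at $x_0$, defines a complement $\WR$ of $H_-$: the span of
the rows of the Taylor coefficients of $w(x,z)e^{z(x-x_0)}$. The space
$\WR$ is isotropic exactly when $WW^\dagger=1$, and then
$\WR^\perp=\WR$. Solutions of (\ref{bil}) are the pure spinors of such
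spaces:

\begin{proposition}[Sato correspondence of type $D$ \cite{JM,KvdL}]
\label{P1}
The map $\tau\mapsto W|_{\hat t=0}$ is a bijection from the Pfaff
$\tau$-functions in $\BC[[x-x_0,\hat t\,]]$ with $\tau_0(x_0,0)=1$ onto
the operators $W$ with $WW^\dagger=1$. The Taylor coefficients of the
$\tau_n$ are universal polynomials in those of the $w_k(x,0)$.
\end{proposition}

Letting the base point vary, we see that
\begin{equation}
\begin{tabular}{l}
each coefficient in $\hat t$ of $\tau_n(x,\hat t)/\tau_0(x,0)$ is a
universal\\ differential polynomial in the entries of the $w_k(x,0)$.
\end{tabular}
\label{univ}
\end{equation}

Next, let $\Gamma$ be a compact connected Riemann surface with a fixed
point free involution $\iota$. Let $z^{-1}$ be a local coordinate at a
point $\iy_+$, let $b(z)$ be the point with coordinate $z$, and put
$\iy_-=\iota(\iy_+)$. The ring $\AR$ of meromorphic functions with
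poles only at $\iy_\pm$ acts on $H$ by
\begin{equation}
\varphi\cdot(f_1,f_2)=
\bigl(\varphi(b(z))f_1,\ \varphi(\iota b(-z))f_2\bigr).
\label{action}
\end{equation}

\begin{proposition}[{\cite[\S6.2]{ASvM}}]\label{P2}
If $\WR$ is isotropic and $\AR\WR\subset\WR$, then the corresponding
$\tau$ has the form {\rm(\ref{theta})}. The $U_k$ and $Q$ depend only
on $(\Gamma,\iota,\iy_+,z)$, and $U_1,U_2,\dots$ span the tangent space
of the Prym variety. Every $e$ and every affine $l$ give a Pfaff
$\tau$-function.
\end{proposition}

To match this with the data of \cite{ASvM}, use the Krichever
correspondence \cite{Mu}. It identifies $\WR$ with the sections, away
from $\iy_\pm$, of a line bundle $\FR$ with $H^0(\FR)=H^1(\FR)=0$,
trivialized near $\iy_\pm$. By Serre duality, $\WR^\perp$ corresponds
to $\iota^*(K_\Gamma\otimes\FR^{-1})$. So $\WR^\perp=\WR$ is the
condition $\FR\otimes\iota^*\FR\simeq K_\Gamma$, with compatible
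trivializations.

\section{Equations satisfied by a simple zero}

No periodicity is assumed in this section. A simple zero of
$\tau_0(x,0)$ extends uniquely to a zero $x_i(\hat t)$ of $\tau_0$. Let
$p$ be its momentum (\ref{mom}), and expand in $\xi=x-x_i$:
$$
\Psi=\frac\al\xi+\beta+\gamma\xi+\delta\xi^2+\cdots,
$$
$$
u=-\frac1{\xi^2}+u_0+u_1\xi+\cdots,\qquad
P=\frac p\xi+P_0+P_1\xi+\cdots.
$$

\begin{lemma}\label{local}
The residue $\al$ is invertible, and $\beta+p\al=0$.
\end{lemma}

\begin{proof}
Multiplying on the right by an $x$-independent matrix, we may replace
$\Psi$ by $we^{z\xi}=\sum_{j\ge-1}\Psi^{(j)}(z)\xi^j$. All the $w_k$
have at most simple poles, and $w_1$ has residue $-1$. Hence
$\al=-z^{-1}+O(z^{-2})$, which is invertible, and
\begin{equation}
\Psi^{(j)}=\Bigl(\frac1{j!}-\frac1{(j+1)!}\Bigr)z^j+O(z^{j-1}),
\qquad j\ge0.
\label{lead}
\end{equation}
Write $\tau_0=\xi e^{\phi}$. By (\ref{w12}), the constant term of $w_1$
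is $-\phi'(x_i)$, and the residue of $w_2$ is $\phi'(x_i)+p$. So
$\beta=pz^{-1}+O(z^{-2})$, and $\rho:=\beta+p\al=O(z^{-2})$.

Take (\ref{bilq}) with $\hat t'=\hat t$, clear the denominators, and
expand at $x=x'=x_i$. This gives
$\Res_z\Psi^{(l)}(z)\overline{\Psi}{}^{(j)}(-z)=0$ for all $l$, $j$, and
so $\Res_z\rho(z)\overline{\Psi}{}^{(j)}(-z)=0$. Suppose
$\rho=\rho_kz^{-k}+O(z^{-k-1})$ with $k\ge2$, and take $j=k-1\ge1$. The
leading coefficient in (\ref{lead}) is then a non-zero scalar, so
$\rho_k=0$. Hence $\rho=0$.
\end{proof}

\begin{theorem}\label{motion}
Every simple zero of a Pfaff $\tau$-function obeys {\rm(\ref{eq2})} and
{\rm(\ref{eq3})}, with $u=(\log\tau_0)''$ and $P$ as in
{\rm(\ref{w12})}.
\end{theorem}

\begin{proof}
Put $C_{-1}=[p,h]$ and $C_k=[P_k,h]$. The coefficients of $\xi^{-2}$,
$\xi^{-1}$, $\xi^0$ in the first equation (\ref{lin}) are
\begin{align*}
(\pl_2x_i)\al&=-2h\beta+C_{-1}\al,\\
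\pl_2\al&=-2h\gamma+2u_0h\al+C_{-1}\beta+C_0\al,\\
\pl_2\beta&=(\pl_2x_i+C_{-1})\gamma+2u_0h\beta+2u_1h\al+C_0\beta+C_1\al.
\end{align*}
With $\beta=-p\al$, the first line gives $\pl_2x_i=hp+ph$. Insert the
other two into $(\pl_2p)\al=-\pl_2\beta-p\,\pl_2\al$. The terms in
$\gamma$ cancel, because $\pl_2x_i+C_{-1}=2ph$. There remains
$$
\pl_2p=-2u_1h-2u_0[p,h]-C_1-[p,C_0]+p[p,h]p.
$$
Since $p^2$ is scalar, $p[p,h]p=-p^2[p,h]$. This proves (\ref{eq2}).

The same coefficients in the second equation (\ref{lin}) are
\begin{align*}
(\pl_3x_i)\al&=-3u_0\al+3p\beta,\\
\pl_3\al&=-3\delta+3p\gamma-\tfrac32u_1\al-3P_1\al,\\
\pl_3\beta&=3p\delta+(\pl_3x_i+3u_0)\gamma+\tfrac32u_1\beta
-3P_1\beta-6P_2\al.
\end{align*}
So $\pl_3x_i=-3u_0-3p^2$. In $\pl_3\beta+p\,\pl_3\al$, both $\gamma$
and $\delta$ cancel, leaving $-(3u_1p+6P_2+3[p,P_1])\al$. This proves
(\ref{eq3}).
\end{proof}

\section{The spectral curve}

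Here we start from a point $m\in\MR$; no $\tau$-function is given. By
Legendre's relation, the group $G\simeq(\BC^*)^2$ of characters of
$\Lb$ is the $(\kp,\lb)$-plane modulo
$(\kp,\lb)\mapsto(\kp-\eta(\om),\lb+\om)$. We regard it as an algebraic
affine line bundle over $E=\BC/\Lb$. The involution is
$\iota(\kp,\lb)=(a-\kp,\mu-\lb)$.

Let $\ER_b$ be the space of meromorphic columns
$\psi=(\psi_1,\psi_2)^\top$ with multipliers $(b,b/\chi)$, having at
most simple poles at the points $x_i+\Lb$ and no others. By
Riemann--Roch, the $\ER_b$ form a vector bundle of rank $2N$ on $G$.
Writing $\psi=\al_i/(x-x_i)+\beta_i+\cdots$, define
$$
L(b)\colon\ER_b\to(\BC^2)^N,\qquad\psi\mapsto(\beta_i+p_i\al_i)_i,
$$
and let $\Gamma^\circ\subset G$ be the curve $\det L=0$.

For $\lb\ne0,\mu$ in $E$, the residues $\al_i$ are coordinates on
$\ER_b$, and the matrix of $L(b)$ is (\ref{lax}). Near $\lb=0$, a frame
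for the first component is given by $\lb\Phi_b(x-x_1)$ and the
differences $e^{\kp x_j}\Phi_b(x-x_j)-e^{\kp x_1}\Phi_b(x-x_1)$. So
$\det L$ is a unit times $\lb R$ there. Similarly, it is a unit times
$(\lb-\mu)R$ near $\lb=\mu$. From $\Phi_{1/b}(x)=-\Phi_b(-x)$ we get
$$
\LR_{ij}(\iota b)=-\overline{\LR_{ji}(b)},\qquad\text{hence}\qquad
R(\iota b)=R(b).
$$

\begin{lemma}\label{branch}
$R$ is a monic polynomial of degree $2N$ in $\kp$. Exactly one of its
roots tends to $\iy$ as $\lb\to0$, along a branch
$\lb=-N/\kp+O(\kp^{-2})$. Along this branch, $\ker L$ is spanned by
$$
\psi=e^{\kp x}\bigl((1,0)^\top+O(\kp^{-1})\bigr),\qquad
\al_i=-\kp^{-1}e^{\kp x_i}\bigl((1,0)^\top+O(\kp^{-1})\bigr).
$$
The coefficients of these series are holomorphic in $m$. The same holds
at $\lb=\mu$, with the two components exchanged and $b$ replaced by
$b/\chi$.
\end{lemma}

\begin{proof}
After conjugation by $\diag(e^{\kp x_i})$,
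$$
\LR=\kp+\lb^{-1}vv^\top+\LR_0(\lb),\qquad v=(1,0,1,0,\dots)^\top,
$$
with $\LR_0$ independent of $\kp$ and holomorphic at $\lb=0$. Thus
$$
\lb R=\det(\kp+\LR_0)\,\bigl(\lb+v^\top(\kp+\LR_0)^{-1}v\bigr).
$$
For large $\kp$, the last factor has a unique zero
$\lb=-N/\kp+\cdots$, by the implicit function theorem. The kernel is
then spanned by $c=-(\kp+\LR_0)^{-1}v$. The expansion of $\psi$ follows
from $v^\top c=\lb$ and
$e^{-\kp x}\Phi_b(x)=\lb^{-1}+\zeta(x)+O(\lb)$.
\end{proof}

Adding a point $\iy_\pm$ to each of these two branches completes
$\Gamma^\circ$ to a $2N$-sheeted cover $\Gamma$ of $E$. We call $m$
{\em regular\/} if $\Gamma$ is smooth, i.e., if $d(\det L)\ne0$ along
$\Gamma^\circ$.

To list the coefficients of $R$, we adapt the parametrization of
D'Hoker and Phong \cite{DP}. Put $\tilde\kp=\kp-a/2$ and
$$
S=\sigma(\lb)\sigma(\lb-\mu),\quad f=\zeta(\lb)-\zeta(\lb-\mu),\quad
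\DR=\tilde\kp+\frac12\frac{\pl}{\pl\lb},
$$
$$
F_k=S^{-1}\DR^{2k}S,\qquad G_k=S^{-1}\DR^{2k}(fS).
$$

\begin{proposition}\label{curve}
We have
\begin{equation}
R=F_N+\sum_{k=0}^{N-1}(I_kF_k+J_kG_k),
\label{expand}
\end{equation}
where the $I_k$, $J_k$ are independent holomorphic functions on $\MR$.
For $(I,J)$ outside a proper algebraic subset of $\BC^{2N}$, the curve
$\Gamma$ is smooth; so regular points are dense in $\MR$. A smooth
$\Gamma$ is connected of genus $4N-1$, and $\iota$ has no fixed point
on it.
\end{proposition}

\begin{proof}
Since $S(\lb+\om)=e^{\eta(\om)(2\lb+\om-\mu)}S(\lb)$, the $F_k$ and
$G_k$ are functions on $G$. Like $R$, they are $\iota$-invariant,
polynomial in $\kp$, and have at most simple poles along $\lb=0,\mu$.
The leading coefficient in $\kp$ of any such function is elliptic in
$\lb$, hence a combination of $1$ and $f$. Both are $\iota$-invariant,
so the degree in $\kp$ is even. As $F_k$ and $G_k$ begin with
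$\tilde\kp^{2k}$ and $f\tilde\kp^{2k}$, induction on the degree gives
(\ref{expand}).

As a polynomial in $\tilde\kp$ and the $p_i$, the function $R$ has
total degree $2N$. So $I_k$ and $J_k$ have degree at most $2(N-k)$ in
the $p_i$. The off-diagonal blocks of $\LR$ contribute only in total
degree $\le2N-2$. Modulo such terms, the part of (\ref{expand}) even in
$\tilde\kp$ reads
$$
\tilde\kp^{2N}+\sum_k(I_k+fJ_k)\tilde\kp^{2k}\equiv
\prod_i(\tilde\kp^2-p_i^2)
-(a+f)\sum_i\nu_i\prod_{j\ne i}(\tilde\kp^2-p_j^2).
$$
The leading forms of the $I_k$ are therefore, up to sign, the
elementary symmetric functions of the $p_i^2$. Those of the $J_k$ are
the coefficients of $-\sum_i\nu_i\prod_{j\ne i}(\tilde\kp^2-p_j^2)$.
These $2N$ forms are algebraically independent, since the $p_i^2$ and
$\nu_i$ are. Hence the $I_k$, $J_k$ are independent.

The functions $F_0=1$ and $G_0=f$, viewed as sections of the bundle of
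the divisor $\{0,\mu\}$, have no common zero. By Bertini's theorem, the
generic curve (\ref{expand}) is smooth. Density follows, because $\MR$
is connected.

Let $\Gamma$ be smooth. The points $\iy_\pm$ are exchanged by $\iota$.
At a fixed point of $\iota$ in $G$ we have $\lb\ne0,\mu$, and $dR=0$ by
invariance; so no fixed point lies on $\Gamma$.

Consider a union of components of $\Gamma$, of degree $d$ over $E$ and
containing $s$ of the points $\iy_\pm$. Its discriminant in $\kp$ is an
elliptic function with $s$ poles of order $2(d-1)$ (for a ramified
fibre over $0$ or $\mu$, this order drops by the ramification there).
So its total ramification is $2s(d-1)$. For $\Gamma$ itself this is
$8N-4$. Each component contains $\iy_+$ or $\iy_-$, since $G$ contains
no compact curve. A disconnected $\Gamma$ would thus have two
components of degree $N$, exchanged by $\iota$, with total ramification
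$4N-4$. This is a contradiction. Finally, Hurwitz's formula gives the
genus $4N-1$.
\end{proof}

At a smooth point of $\Gamma^\circ$, the kernel of $L$ is a line.

\begin{lemma}\label{form}
Let $m$ be regular. For $b\in\Gamma^\circ$, let $\psi$ span
$\ker L(b)$ and $\tilde\psi$ span $\ker L(\iota b)$, with residues
$\al_i$ and $\tilde\al_i$. For $x$, $x'$ away from the poles,
$$
\Omega(x,x')=\frac{\psi(x)\,\tilde\psi(x')^\top}
{\sum_i\det(\al_i,\tilde\al_i)}\,d\lb
$$
is a matrix of holomorphic $1$-forms on $\Gamma^\circ$, and
$\iota^*\Omega(x,x')=\Omega(x',x)^\top$.
\end{lemma}

\begin{proof}
The expression does not depend on the scaling of $\psi$ and
$\tilde\psi$, so we may choose them locally holomorphic in $b$ and
non-zero. For any $\phi\in\ER_b$, the function $\det(\phi,\tilde\psi)$
is elliptic in $x$. Since $p_i$ is traceless,
$\det(r,-p_i\tilde\al_i)=\det(p_ir,\tilde\al_i)$ for every column $r$.
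Hence the residue of this function at $x_i$ is
$\det((L\phi)_i,\tilde\al_i)$. The residues sum to zero, so the
functional
$$
\ell(r_1,\dots,r_N)=\sum_i\det(r_i,\tilde\al_i)
$$
kills the image of $L(b)$.

This functional is not zero. Otherwise $\tilde\psi$ would have no
poles, and $L(\iota b)\tilde\psi=0$ would make it vanish at the $x_i$.
Its components are sections of line bundles of degree $0$, so
$\tilde\psi$ would vanish identically.

Thus the adjugate of $L(b)$ is a unit times $\psi\otimes\ell$, and
$\pl_\kp\det L$ is a unit times $\ell((\pl_\kp L)\psi)$. Trivialize
$\ER$ in the $\kp$-direction by multiplication with $e^{\kp x}$. Then
$(\pl_\kp L)\psi=(\al_i)_i$ for $\psi\in\ker L$. So the denominator of
$\Omega$ is a unit times $\pl_\kp\det L$, and $d\lb/\pl_\kp\det L$ is
holomorphic on the smooth curve $\det L=0$. Finally, $\iota$ exchanges
$\psi$ and $\tilde\psi$, and changes the signs of both $d\lb$ and the
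denominator.
\end{proof}

\section{Elliptic $\tau$-functions versus particle configurations}

\begin{proof}[Proof of theorem~\ref{T1}]
{\em Step 1: injectivity.} Let $\tau$ be as in the theorem, and let
$b(z)$ be the formal character $(\kp(z),\lb(z))$ of (\ref{mult}). It is
independent of $\hat t$. Counting the zeros of $\tau_0$ shows that
$c_1(\om)-N\eta(\om)$ is a multiple of $\om$, so
$\lb(z)=-N/z+O(z^{-2})$. By (\ref{ell}) and (\ref{wave}), the first
column of $we^{zx}$ has multipliers $(b,b/\chi)$ with $b=b(z)$. The
second column has such multipliers with $b=\iota b(-z)$.

We claim that the entries of the first column are combinations of the
$\Phi_b(x-x_j)$ and of the $\Phi_{b/\chi}(x-x_j)$, respectively.
Subtract the combination with the same residues, and divide by
$e^{\kp(z)x}$. Each coefficient in $\hat t$ of the result is a series
$g$ in $z^{-1}$ with entire coefficients. Suppose $g\ne0$.

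For the second entry, the leading coefficient of $g$ is entire with
multiplier $\chi^{-1}$. This is impossible, as $\mu\notin\Lb$. For the
first entry, the leading coefficient is a constant, and we may assume
$g=1+O(z^{-1})$. The coefficient of $z^{-1}$ is then an entire function
with increments $-N\eta(\om)$, which contradicts Legendre's relation.
This proves the claim, and the second column is treated in the same
way.

By lemma~\ref{local}, the two columns lie in the kernels of $L(b(z))$
and $L(\iota b(-z))$. The proof of lemma~\ref{branch} applies to formal
series over $\BC[[\hat t\,]]$. It gives
\begin{equation}
R\bigl(b(z);m(\hat t)\bigr)=0,\qquad
m(\hat t)=(x_i(\hat t),p_i(\hat t)),
\label{oncurve}
\end{equation}
and it shows that $m(\hat t)$ and $\kp(z)$ determine $w$, up to an
$x$-independent diagonal factor on the right. As $WW^\dagger=1$, two
possible matrices $w(x,0,z)$ differ by a factor
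$\diag(g(z),g(-z)^{-1})$ with $g=1+O(z^{-1})$. This is precisely the
effect of multiplying $\tau$ by the exponential of a linear form in
$t$. Injectivity now follows from proposition~\ref{P1}.

\medskip
{\em Step 2: construction at regular points.} Let $m\in\MR$ and
$\kp(z)$ be given. Let $b(z)$ be the point of the branch at $\iy_+$
with $\kp=\kp(z)$. Lemma~\ref{branch} provides columns
$$
\Psi_1(x,z)\in\ker L(b(z)),\qquad\Psi_2(x,z)\in\ker L(\iota b(-z)),
$$
with $(\Psi_1,\Psi_2)=(1+O(z^{-1}))e^{zx}=:W^\circ e^{zx}$. Each
coefficient of $W^\circ$ is holomorphic in $m$, and involves only
finitely many coefficients of $\kp(z)$. The assertions of steps 2 and 3
that are needed later concern one coefficient at a time. So we may
assume in these two steps that $\kp(z)$ converges.

Suppose $m$ is regular. Near $\iy_+$, take $\psi=\Psi_1(\cdot,z)$ and
$\tilde\psi=\Psi_2(\cdot,-z)$ in lemma~\ref{form}. By
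lemma~\ref{branch},
$$
\sum_i\det(\al_i,\tilde\al_i)=-Nz^{-2}(1+O(z^{-1})),\qquad
d\lb=Nz^{-2}(1+O(z^{-1}))\,dz.
$$
After multiplying $\Psi_1$ by a scalar series $1+O(z^{-1})$, we
therefore have
$$
\Omega(x,x')=-\Psi_1(x,z)\Psi_2(x',-z)^\top dz.
$$
Expand in $x$ and $x'$ at a point $x_0$ which is not a pole. The Taylor
coefficients of $\Omega$ are meromorphic forms on $\Gamma$, with poles
only at $\iy_\pm$. For $\varphi\in\AR$, the residue theorem for
$\varphi\Omega$ and the symmetry in lemma~\ref{form} give
\begin{multline*}
\Res_z\Bigl(\varphi(b(z))\,\Psi_1(x,z)\Psi_2(x',-z)^\top\\
+\varphi(\iota b(z))\,\Psi_2(x,-z)\Psi_1(x',z)^\top\Bigr)=0.
\end{multline*}
For the row space $\WR$ of $(\Psi_1,\Psi_2)$ and the action
(\ref{action}), this says $(\varphi\cdot\WR,\WR)=0$. Taking $\varphi=1$
shows that $\WR$ is isotropic. Then $\AR\WR\subset\WR^\perp=\WR$. By
propositions~\ref{P1} and \ref{P2}, $\WR$ defines a Pfaff
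$\tau$-function of the form (\ref{theta}). In particular, its
coefficients are entire in $x$.

\medskip
{\em Step 3: construction at all points.} For regular $m$, step~2 shows
that $W^{\circ\dagger}W^\circ$ is diagonal with $x$-independent
coefficients. By density, this holds for all $m$. Being self-adjoint,
this operator equals $\diag(g(\pl),g(-\pl))$ for some
$g=1+O(\pl^{-1})$. So
$$
W=W^\circ\diag(g(\pl)^{-1},1)
$$
satisfies $WW^\dagger=1$ and is holomorphic in $m$. Let $\tau$ be the
formal Pfaff $\tau$-function attached to it by proposition~\ref{P1},
with $m$ in a small ball and $x_0$ away from the poles.

The scalar $w_1$ has simple poles of residue $-1$ at $x_i+\Lb$, and no
other poles. Hence $\tau_0(x,0)=\exp(-\int_{x_0}^xw_1)$ is entire, with
simple zeros at exactly these points. By (\ref{univ}), each coefficient
in $\hat t$ of each $\tau_n$ is meromorphic in $(x,m)$, with poles only
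along $x\in x_i+\Lb$. Its polar coefficients there are holomorphic in
$m$. They vanish for regular $m$ by step~2, and hence for all $m$. So
$\tau$ is entire in $x$.

\medskip
{\em Step 4: surjectivity.} Define $c_k(\om)$, $k\ge1$, from $b(z)$ by
(\ref{mult}). The two Pfaff $\tau$-functions
$$
\tau_n(x+\om,\hat t)\qquad\text{and}\qquad
\chi(\om)^ne^{\sum c_k(\om)t_k}\tau_n(x,\hat t)
$$
have the same $w$ at $\hat t=0$, in view of the multipliers of $\Psi_1$
and $\Psi_2$. By proposition~\ref{P1} they are proportional. So $\tau$
is elliptic, with the prescribed $\chi$ and $\kp(z)$. Its wave matrix
satisfies $\beta+p_i\al=0$ at $x_i$ by construction. Comparing with
lemma~\ref{local}, where $\al$ is invertible, we see that its momenta
are the given $p_i$.

\medskip
{\em Step 5: the flows.} By step~1, $W(\hat t)$ is the operator of
step~3 at the point $m(\hat t)$, up to a diagonal right factor with
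$x$-independent coefficients. That factor does not affect
$Wh^{k-1}\pl^kW^{-1}$. The polar parts of $\pl_kw_1$ and $\pl_kw_2$ in
(\ref{sato}) therefore give
$$
\pl_km(\hat t)=X_k(m(\hat t)),
$$
where $X_k$ is a holomorphic vector field on $\MR$, depending only on
$\kp(z)$. These equations have a simultaneous formal solution through
every point of $\MR$, so the $X_k$ commute. Formulas (\ref{eq2}) and
(\ref{eq3}) follow from theorem~\ref{motion}.
\end{proof}

\begin{proof}[Proof of theorem~\ref{T2}]
By (\ref{oncurve}), $X_kR$ vanishes along the branch of $\Gamma$ at
$\iy_+$. If $m$ is regular, $\Gamma$ is irreducible, so $X_kR$ vanishes
on all of $\Gamma$. Its degree in $\kp$ is less than $2N$, so $X_kR=0$.
By density, this holds on all of $\MR$. The rest of (i) and (ii) is
contained in proposition~\ref{curve} and step~2 above.

For (iii), note that $\tau_0$ determines the point $e$ of the Prym
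variety. Indeed, the $U_k$ span the tangent space, and the theta
divisor of a principal polarization is not preserved by any non-zero
translation. Two $\tau$-functions (\ref{theta}) have the same $e$
exactly when they differ by the exponential of an affine function of
$(n,t)$. By theorem~\ref{T1} and (\ref{mom}), this means that their
phase points lie in one $\BC^*$-orbit.

It remains to find the image. The level set is non-empty, so one of the
functions (\ref{theta}) satisfies (\ref{ell}). Translation by $\om U_1$
then preserves the theta divisor, so $\om U_1$ is a period. Hence
(\ref{theta}) satisfies (\ref{ell}) for {\em every\/} $e$, with the
same $\chi$ and the same $c_k(\om)$, $k\ge1$. If $\vartheta(e+xU_1)$
has only simple zeros, their number is $N$, since it is determined by
$c_1$. We then obtain a point of $\MR$. By (\ref{oncurve}), its
spectral curve contains the branch $b(z)$, and hence contains $\Gamma$.
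The two curves have the same degree, so they coincide, and the point
lies on our level set.
\end{proof}

\section{Examples}

\subsection{The coupled KP system}

\begin{corollary}
Let $\tau_0$, $\tau_{\pm1}$ be holomorphic for $x\in\BC$ and
$(t_2,t_3)$ near $0$, and satisfy only {\rm(\ref{cKP})}. Assume that
$\tau_0$ has the form {\rm(\ref{norm})} with distinct zeros, and that
$v^\pm=\tau_{\pm1}/\tau_0$ has the non-resonant multiplier
$\chi^{\pm1}$. Then $(x_i,p_i)$ obeys {\rm(\ref{eq2})} and
{\rm(\ref{eq3})}, and $u$, $v^\pm$ extend to an elliptic solution of
the whole Pfaff lattice.
\end{corollary}

\begin{proof}
With $\phi=\log\tau_0$, the equations (\ref{cKP}) read
\begin{gather*}
u''+6u^2+3\pl_2^2\phi-4\pl_3\phi'=12v^+v^-,\\
(v^\pm)'''+6u(v^\pm)'+2\pl_3v^\pm
\mp3\bigl(\pl_2(v^\pm)'+2v^\pm\pl_2\phi'\bigr)=0.
\end{gather*}
The functions $u$, $v^\pm$ and $\pl_2\phi'=2\sum_j\nu_j\wp(x-x_j)$ are
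determined by the phase point. Consider the coefficients of
$(x-x_i)^{-2}$ and $(x-x_i)^{-1}$. In the first equation, they express
$\pl_3x_i$ and $\pl_2\nu_i$ as functions on $\MR$. In the other two,
they do the same for $\pl_2A_i$, $\pl_2B_i$, $\pl_3A_i$ and
$\pl_3B_i$. Together with $\pl_2x_i=2\nu_i$ and
$2\pl_3\nu_i=\pl_2\pl_3x_i$, this gives two vector fields on $\MR$. By
theorem~\ref{T1}, a normalized solution of the hierarchy passes through
each point of $\MR$, and it satisfies (\ref{cKP}). So the two fields
are $X_2$ and $X_3$.
\end{proof}

\subsection{Real quaternions}

Since $\Phi_b(x)\Phi_b(-x)=\wp(\lb)-\wp(x)$, we have, up to terms
independent of $m$,
$$
\Tr\LR^2=2(a+f)\sum_i\nu_i-2{\cal H},\qquad
{\cal H}:=-\sum_ip_i^2+\sum_{i\ne j}\wp(x_{ij}).
$$
The trace is determined by $R$, and $f$ is not constant. So
$\sum_i\nu_i$ and ${\cal H}$ are integrals.

\begin{corollary}
Let $\Lb$ be generated by a real and a purely imaginary period, and let
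$a$ and $\mu\notin\Lb$ be purely imaginary. Consider the real locus in
$\MR$ where the $x_i$ are real and the $p_i$ are anti-Hermitian. The
flows of $\sqrt{-1}\,X_2$ and $X_3$, given by {\rm(\ref{eq2})} and
{\rm(\ref{eq3})}, preserve this locus and exist on it for all real
times. In particular, the particles never collide.
\end{corollary}

\begin{proof}
For real $x$, the complex conjugate of $\Phi_\chi(x)$ is
$\Phi_{1/\chi}(x)$. So on the real locus the $u_{i,k}$ are real and the
$P_{i,k}$ are anti-Hermitian. As $\sqrt{-1}\,h$ is anti-Hermitian too,
both vector fields are tangent to the locus. On it,
$$
{\cal H}=\sum_i\bigl(|\nu_i|^2+|A_i|^2\bigr)+\sum_{i\ne j}\wp(x_{ij}).
$$
On the real axis, $\wp$ is bounded below and tends to $+\iy$ at the
lattice points. Moreover $|\chi|=1$ on the real period. Hence the level
sets of ${\cal H}$ in the real locus are compact, and the flows are
complete.
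\end{proof}

\end{document}
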